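\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\srank}{\operatorname{srank}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ot}{\,\tilde\otimes\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Memory Cost of Testing Separability\\ Against Low Separable Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
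A separable covariance of a $p\times q$ random matrix takes $O(p^2+q^2)$ numbers to store, and so does a sum of a few separable terms. We determine how much memory it takes to tell the two apart. The tests considered read $N$ centered observations $R$ times in a fixed order and retain $S\gtrsim pq\log(Npq)$ bits. For Gaussian data with large $p\asymp q$ and a well-conditioned covariance, the smallest detectable squared distance from separability (in normalized Frobenius norm), over sums of $r$ separable terms, is
\[
\frac1N\min\bigg\{r,\ 1+\sqrt{\frac{pq\min(N,pq)}{RS}}\bigg\}
\]
up to logarithmic factors. Moreover, for every constant $K$ there is a fixed $r$ for which reaching $K/N$ requires $RS\gtrsim pq\min(N,pq)$. This is the size of the unstructured empirical covariance or of the whole data set, whichever is smaller, although both hypotheses have $O(p^2+q^2)$ parameters. The lower bound permits unlimited computation on each observation. The upper bound needs only a fourth-moment condition and no knowledge of $r$.
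\end{abstract}

\section{Introduction}

The covariance of a random matrix $X\in\R^{p\times q}$ has order $p^2q^2$ free entries. When it is separable, $\Sigma=\Sigma_1\ot\Sigma_2$, the count drops to order $p^2+q^2$. The saving extends to estimation. A step of the flip-flop algorithm \citep{dutilleul} goes through the observations once and updates a matrix of the size of one factor. Separability is therefore often assumed in problems where nothing larger would fit in memory, and in the same problems it has to be checked.

\citet{mmr} formulate the resulting requirement: checking separability should cost about as much as fitting it. Their test whitens the data by the separable fit and measures the Frobenius distance of the whitened empirical covariance from the identity; see also \citet{sunghoff}. They evaluate it through all pairwise inner products of the whitened observations. This avoids the covariance tensor, but it calls for holding the sample in memory or reading it many times. Whether a powerful test can do without such an expense is left open.

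There is an apparent reason for optimism. A common way for separability to fail is that the covariance is a sum of a few separable terms,
\begin{equation}\label{eq:rank}
\Sigma=A_1\ot B_1+\dots+A_r\ot B_r .
\end{equation}
This is the model of \citet{tsiligkaridis} and \citet{msp}, and the case $r=2$ drives the main simulation of \citet{mmr}. It has only $O(r(p^2+q^2))$ parameters. One might expect memory of that order to suffice for testing.

We show that it does not, and we determine what can be achieved instead. Suppose that $p\asymp q$, that the data are Gaussian with a well-conditioned covariance, and that a test makes $R$ passes over them with $S\gtrsim pq\log(Npq)$ bits of memory. Measure departures from separability in Frobenius norm divided by $\sqrt{pq}$. In the regime $N\asymp pq$ of \citet{mmr}, our result says that the smallest departure $\Delta_*$ detectable uniformly over \eqref{eq:rank} satisfies
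\[
\Delta_*^2\approx\frac1N\min\Big\{r,\ 1+\frac{pq}{\sqrt{RS}}\Big\}
\]
up to logarithmic factors. Theorem~\ref{thm:main} covers every $N$, including $N\ll pq$. The formula has three consequences.
\begin{enumerate}
\item At the cost of fitting, one can detect $\Delta^2\approx r/N$. A single pass with a few matrix products per observation is enough.
\item More resources bring at most a logarithmic gain until $RS$ reaches about $(pq)^2/r^2$.
\item If $r\to\infty$, however slowly, the unconstrained rate $\Delta^2\asymp1/N$ requires $RS\gtrsim(pq)^2$. No logarithm is lost in this statement.
\end{enumerate}

The main work is the lower bound. With much more memory than there are parameters, one cannot argue that the test is unable to remember the alternative. We argue that it is unable to accumulate the evidence. Take one random separable component that is too weak to be located. We show that its likelihood ratio is, up to a small error, an average of second-order $U$-statistics. Their kernels are posterior second moments of one Kronecker factor, and log-concavity of the posterior keeps them bounded in operator norm. A test with little memory is nearly uncorrelated with every such $U$-statistic. Adding independent components one at a time then gives the result.

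Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:cost} states the main theorem and the lower bound, and Section~\ref{sec:tests} constructs the tests. Section~\ref{sec:art} discusses earlier work and Section~\ref{sec:disc} the limitations. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Put $d=pq$. We identify $X\in\R^{p\times q}$ with its vectorization $x\in\R^d$, and operators on $\R^{p\times q}$ with $d\times d$ matrices. The operator $X\mapsto AXB^\top$ is written $A\ot B$. We use $\ip\cdot\cdot$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the operator norm, and $\Sym_p$ for the Euclidean space of symmetric $p\times p$ matrices.

For $H\in\R^{d\times d}$, the \emph{partial inner product} $\cT_H:\R^{q\times q}\to\R^{p\times p}$ is defined by
\[
\ip{A}{\cT_HB}=\ip{H}{A\ot B}.
\]
Its Hilbert--Schmidt norm equals $\|H\|_F$. Its rank is the \emph{separable rank} $\srank(H)$, the least number of terms in an expansion \eqref{eq:rank}. Its operator norm, the leading separable component score, is denoted by $\|H\|_\sep$. The distance from separability is
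\[
\delta(\Sigma)=\frac1{\sqrt d}\inf_{\Sigma_1,\Sigma_2\succ0}\|\Sigma-\Sigma_1\ot\Sigma_2\|_F .
\]

We observe i.i.d.\ centered matrices $X_1,\dots,X_N$ with covariance $\Sigma$. The following assumptions involve fixed constants $\gamma\ge1$ and $\kappa,\mu\ge2$.
\begin{description}
\item[(A1)] $2\le q\le p\le\gamma q$.
\item[(A2)] $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
\item[(A3)] $x_i=\Sigma^{1/2}z_i$, where $\var(z_i^\top Hz_i)\le\mu\{\|H\|_F^2+(\tr H)^2\}$ for all $H\in\Sym_d$.
\end{description}
Assumption (A3) holds for Gaussian data, for independent entries of $z_i$ with bounded fourth moments, and for elliptical data with bounded kurtosis.

\begin{definition}
An \emph{$(R,S)$-test} reads $X_1,\dots,X_N$ in this order, $R$ times. Between observations it retains a state in $\{0,1\}^S$. The new state is an arbitrary measurable function of the old state, the current observation, the step number, and a random element $\omega$ independent of the data. The decision $\varphi\in\{0,1\}$ is a function of the final state and $\omega$, with $\varphi=1$ meaning rejection.
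\end{definition}

The current observation and $\omega$ are not charged to the memory, and there is no limit on running time. This makes lower bounds stronger. Our own tests store whatever randomness they reuse.

\begin{definition}
The \emph{detection radius} $\Delta_*(r,R,S)$ is the infimum of all $\Delta>0$ for which some $(R,S)$-test has the following property on Gaussian data satisfying (A2). It rejects with probability at most $1/10$ whenever $\Sigma$ is separable, and with probability at least $9/10$ whenever $\srank(\Sigma)\le r$ and $\delta(\Sigma)\ge\Delta$.
\end{definition}

The empirical covariance is determined by $d\min(N,d)$ numbers. We express the budget relative to this size:
\begin{equation}\label{eq:budget}
b=\frac{RS}{d\min(N,d)},\qquad f=\min(b,1),\qquad\psi=\sqrt f\,\log(e/f).
\end{equation}

\section{The Cost of Testing}\label{sec:cost}

\begin{theorem}\label{thm:main}
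Assume (A1). There are positive constants $c,C,C_0,d_0$, depending only on $\gamma$ and $\kappa$, such that for all $d\ge d_0$, $N\ge1$, $r\ge2$, $R\ge1$ and $S\ge C_0d\log(Nd)$,
\[
c\min\Big\{r,\frac1\psi\Big\}\le N\Delta_*^2(r,R,S)\le C\min\bigg\{r\log d,\ 1+\sqrt{\frac{\log(Nd)}b}\bigg\}.
\]
\end{theorem}

The two sides differ by a factor of at most $O(\log^{3/2}(Nd))$.

\begin{corollary}\label{cor:main}
Under the conditions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item For every $K>0$ there are $r_K$ and $c_K>0$, depending only on $K,\gamma,\kappa$, such that
\[
\Delta_*^2(r_K,R,S)\le K/N\quad\Longrightarrow\quad RS\ge c_K\,pq\min(N,pq).
\]
Conversely, $RS\ge pq\min(N,pq)\log(Npq)$ gives $\Delta_*^2\asymp1/N$ for every $r\ge2$.
\item Let $N\asymp pq\to\infty$, $r=N^{a+o(1)}$ and $RS=N^{1+\beta+o(1)}$, with $a\ge0$ and $0\le\beta\le1$. Then
\[
\Delta_*^2=N^{-1+\min\{a,(1-\beta)/2\}+o(1)}.
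\]
\end{enumerate}
\end{corollary}

Thus the separable rank does not affect the order of the detection radius when memory is unrestricted. At the budget of a separable fit, which is $\beta=0$ in part 2, the rank determines the radius until $r$ reaches order $p$. Beyond that point $\Delta_*=N^{-1/4+o(1)}$.

The lower bound holds already for the simple null $\Sigma=I$, and for the average power over a prior. Write $\E_\Sigma$ for expectation under i.i.d.\ $\mathcal N(0,\Sigma)$ observations.

\begin{theorem}\label{thm:lower}
Assume (A1), $r\ge2$ and $RS\ge d$. There are positive constants $\lambda_0,c,C$, depending only on $\gamma$, such that for every $0<\lambda\le\lambda_0$ there is a random covariance $\Sigma$ with the following properties.
\begin{enumerate}
\item Almost surely, $\srank(\Sigma)\le r$ and $\|\Sigma-I\|_2\le1/2$.
\item With probability at least $1-Ce^{-cq}$, we have $N\delta^2(\Sigma)\ge c\lambda\min\{r,1/\psi\}$.
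\item Every $(R,S)$-test satisfies $|\E\,\E_\Sigma\varphi-\E_I\varphi|\le C\sqrt\lambda$.
\end{enumerate}
\end{theorem}

The proof rests on two propositions. The first limits the correlation of a test with any quadratic form in the centered outer products $\xi_i=x_ix_i^\top-I$.

\begin{proposition}\label{prop:quad}
Let $RS\ge d$, let $\psi$ be as in \eqref{eq:budget}, and let $\varphi$ be an $(R,S)$-test on at most $N$ observations. For every self-adjoint operator $\cM$ on $\Sym_d$,
\[
\Big|\E_I\Big[\varphi\sum_{i\ne j}\ip{\xi_i}{\cM\xi_j}\Big]\Big|\le CNd\,\psi\,\|\cM\|_2 ,
\]
where $C$ is an absolute constant.
\end{proposition}

The Cauchy--Schwarz inequality gives this bound without the factor $\psi$, for any test.

The second proposition carries the factor $\psi$ over to the whole likelihood ratio of one random separable component. Let $\pi_p$ be the law on $\Sym_p$ with density proportional to
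\[
\chi(A)^2e^{-\|A\|_F^2/2},\qquad\chi(A)=\min\{1,(4\sqrt p-\|A\|_2)_+\}.
\]
This is a Gaussian law with a soft cutoff on the operator norm. For independent $A\sim\pi_p$ and $B\sim\pi_q$, put
\begin{equation}\label{eq:D}
D=\varepsilon\,A\ot B,\qquad\varepsilon^2=\frac\lambda{Nd}.
\end{equation}

\begin{proposition}\label{prop:one}
Assume (A1) and $RS\ge d$. There are $\lambda_0,C>0$, depending only on $\gamma$, such that for $\lambda\le\lambda_0$ every $(R,S)$-test satisfies
\[
|\E\,\E_{I+D}\varphi-\E_I\varphi|\le C\sqrt\lambda\,\psi .
\]
\end{proposition}

Each such component adds order $\lambda/N$ to $\delta^2$, and order $1/\psi$ of them can be added before the test notices.

\section{Two Streaming Tests}\label{sec:tests}

Both tests start by whitening, as in \citet{mmr}. It is enough to whiten on one side and remove the other factor by a projection. Let $n=\lfloor N/3\rfloor$. Compute $(np)^{-1}\sum_{i\le n}X_i^\top X_i$ and clip its eigenvalues to $[\kappa^{-1},\kappa]$. Call the result $\widehat B$. For $i>n$ set
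\[
Y_i=X_i\widehat B^{-1/2},\qquad W_i=\cP(y_iy_i^\top),
\]
where $\cP$ is the orthogonal projection of $\R^{d\times d}$ onto the complement of $\{A\ot I_q:A\in\R^{p\times p}\}$.

The matrices $W_i$ are never formed. With $B^\circ=B-q^{-1}\tr(B)I_q$ and $V\in\R^{p\times q}$, all that we need is
\begin{gather*}
\cT_{W_i}B=Y_iB^\circ Y_i^\top,\qquad\cT_{W_i}^*A=(Y_i^\top AY_i)^\circ,\\
W_iV=\ip{Y_i}VY_i-q^{-1}Y_iY_i^\top V,\qquad
\ip{W_i}{W_j}=\ip{Y_i}{Y_j}^2-q^{-1}\|Y_i^\top Y_j\|_F^2 .
\end{gather*}
In the two definitions below, $K$ and $C_1$ are sufficiently large constants.

The first test looks for one strong component. On $\R^{p\times p}\oplus\R^{q\times q}$, define the self-adjoint operator $\cS_H(A,B)=(\cT_HB,\cT_H^*A)$. Its norm and its largest eigenvalue both equal $\|H\|_\sep$.

\begin{definition}[Growth test]
Let $J=\lceil\log_2(p^2+q^2)\rceil$, $n_1=\lfloor n/J\rfloor$ and $\tau^2=Kd/n_1$. Let $\overline W_1,\dots,\overline W_J$ be the averages of $W_i$ over consecutive batches of size $n_1$. Draw $v_0$ uniformly from the unit sphere and iterate
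\[
v_t=\tau^{-1}\cS_{\overline W_t}v_{t-1},\qquad t=1,\dots,J.
\]
Reject as soon as $\|v_t\|>1$.
\end{definition}

This takes one pass, $O(p^2+q^2)$ stored numbers, and a constant number of matrix products per observation. Its cost is thus of the order of one flip-flop iteration.

The second test estimates the total size of the departure from as much of the data as the budget allows.

\begin{definition}[Inner product test]
Let $k=\lfloor S/(C_1d\log(Nd))\rfloor$ and $\ell=\min(n,Rk)$.
\begin{itemize}
\item If $N\le d$, put $a=\ell$, $\Omega=I$ and $v=(\ell n)^{-1/2}$.
\item If $N>d$, put $a=n$, $\Omega=\ell^{-1}\sum_{s\le\ell}\omega_s\omega_s^\top$ and $v=n^{-1}\{1+(d-1)/\ell\}^{1/2}$, where the $\omega_s$ are independent and uniform on $\{-1,1\}^d$.
\end{itemize}
Let $\overline W'$ be the average of $W_{n+1},\dots,W_{n+a}$, and $\overline W''$ that of $W_{2n+1},\dots,W_{3n}$. Reject if
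\[
T=d^{-1}\ip{\overline W'\Omega}{\overline W''}>Kv .
\]
\end{definition}

When $N\le d$, each pass stores up to $k$ of the observations in $\overline W'$ and compares them with those in $\overline W''$. When $N>d$, each pass draws up to $k$ of the vectors $\omega_s$ and accumulates $\overline W'\omega_s$ and $\overline W''\omega_s$. Either way $O(kd)$ numbers are stored.

\begin{theorem}\label{thm:upper}
Assume (A1) and fix $\alpha\in(0,1)$. There are $C_0,C$, depending only on $\alpha,\gamma,\kappa,\mu$, such that for $S\ge C_0d\log(Nd)$ a combination of the two tests is an $(R,S)$-test with the following properties under (A2) and (A3). If $\Sigma$ is separable, it rejects with probability at most $\alpha$. It rejects with probability at least $1-\alpha$ if
\[
N\delta^2(\Sigma)\ge C\min\bigg\{\srank(\Sigma)\log d,\ 1+\sqrt{\frac{\log(Nd)}b}\bigg\}.
\]
\end{theorem}

\section{Connections to Prior Art}\label{sec:art}

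The tests of \citet{mmr} and \citet{sunghoff} are calibrated by simulation and analyzed for $N\asymp pq$. \citet{virta} derive a limiting null law for matrix elliptical data. These works analyze particular statistics, whereas Theorem~\ref{thm:lower} applies to every test with a given budget. Without a memory constraint, the rate $1/N$ is the one found for testing $\Sigma=I$ by \citet{caima}. That spikes too weak to be located still carry evidence is known from \citet{onatski}. Proposition~\ref{prop:one} shows, for a sufficiently weak separable component, that almost all such evidence is lost when $b\to0$.

The closest memory lower bound that we know for a structured covariance alternative is due to \citet{dagan}. For one pair of Gaussian coordinates with correlation $\sigma$ below about $d^{-3}$, they prove $NRS\gtrsim d^2/\sigma^2$ up to logarithms. Such a covariance has separable rank at most three and $\delta^2\le2\sigma^2/d$. In our normalization their bound therefore gives at most $N\delta^2\gtrsim d/(RS)$, which does not exceed the unconstrained bound when $RS\ge d$.

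Memory lower bounds are also known for tensor PCA \citep{dudeja}, for planted structures \citep{garg}, and for uniformity testing in one pass \citep{dgkr} and in several passes \citep{lilyu}. The last paper reduces streaming to two-player problems by a hybrid argument, a step related to our use of pairs of blocks. A recent preprint (arXiv:2612.42591) proves single-pass bounds for high-dimensional testing problems. The contribution claimed here is the dependence on the separable rank, and in particular the hardness at small rank. Unstructured alternatives appear only as the endpoint $r=q^2$.

Several of our tools have predecessors. For Gaussian vectors, Lemma~\ref{lem:two} is a form of the correlation bound behind the gap-Hamming problem \citep{chakrabarti,hadar,girish}. We need it for Wishart matrices, and we prove it for arbitrary isotropic vectors by a moment identity. Reducing a whole likelihood ratio to second-order terms under random restrictions is in the spirit of \citet{raztal} and \citet{chlt}. Here the reduction is combined with integration by parts in one factor and a posterior bound for the other. Lemma~\ref{lem:exp} is known from \citet{haagerup} and \citet{pisier}, and \citet{franks} use such a bound for the matrix normal model. We include the short proof.

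On the algorithmic side, the growth test is a variant of the streaming power method \citep{mitliagkas}, applied to the partial inner product of \citet{msp}. The inner product test combines the trace estimator of \citet{hutchinson} with the bipartite design of \citet{dgkr}.

\section{Discussion}\label{sec:disc}

For well-conditioned covariances with $p\asymp q$, separability can be tested at the cost of fitting it. Up to logarithms, the price in the squared radius is a factor $\min\{r,\sqrt{\min(N,pq)}\}$, and no test with that budget avoids it. The price is small for the rank-two alternatives simulated by \citet{mmr}. As the rank grows, a product of memory and passes as large as that of their statistic becomes necessary for the optimal rate.

Several limitations remain. The logarithmic gap in Theorem~\ref{thm:main} is open, as is the case $p\gg q$. The lower bound concerns passes in a fixed order and does not bound the running time of algorithms with random access to the data. Our tests assume a known mean, and their thresholds depend on $\kappa$ and $\mu$. They establish rates, and we have not studied their calibration or finite-sample power numerically.

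\appendix
\section{Proofs}

The constants $c,C$ may change from line to line. They depend only on the parameters allowed in the statement being proved. We use three standard facts.
\begin{description}
\item[(F1)] The squared quadratic Wasserstein distance $\mathsf W_2^2$ from a law to the standard Gaussian law is at most twice its Kullback--Leibler divergence from that law \citep{talagrand}.
\item[(F2)] Suppose a density is $e^{-a\|x\|^2/2}$ times a log-concave function. Then its covariance is at most $I/a$ \citep{bl}. Moreover, $\|h-\E h\|_{L^m}\le C\sqrt{m/a}$ for $m\ge1$ and every $h$ that is $1$-Lipschitz on its support \citep{ledoux}.
\item[(F3)] For an $m\times n$ standard Gaussian matrix with $m\ge n$, each of the events $\sigma_{\max}>\sqrt m+\sqrt n+t$ and $\sigma_{\min}<\sqrt m-\sqrt n-t$ has probability at most $e^{-t^2/2}$ \citep{ds}.
\end{description}
In the lower bounds we may condition on $\omega$ and so assume that the test is deterministic.

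\subsection{Proof of Proposition~\ref{prop:quad}}

For a random vector $\zeta$ and a finitely valued random variable $\Pi$, put
\[
w(\zeta;\Pi)=\E\,\mathsf W_2^2\big(\mathrm{law}(\zeta\mid\Pi),\mathrm{law}(\zeta)\big).
\]

\begin{lemma}\label{lem:two}
Let $\zeta_1,\zeta_2$ be centered random vectors with identity covariance in the same Euclidean space. Suppose they are independent, and also conditionally independent given $\Pi$. If $\|O\|_2\le1$, then
\[
\E\big(\E[\ip{\zeta_1}{O\zeta_2}\mid\Pi]\big)^2\le3\{w(\zeta_1;\Pi)+w(\zeta_2;\Pi)\}.
\]
\end{lemma}

\begin{proof}
The left side is convex in $O$, and $O$ is a convex combination of orthogonal matrices. An orthogonal matrix can be absorbed into $\zeta_2$, so take $O=I$.

Let $m_i$ and $V_i$ be the conditional mean and covariance of $\zeta_i$. The two independence assumptions give
\begin{align*}
0&=\E\ip{\zeta_1\zeta_1^\top-I}{\zeta_2\zeta_2^\top-I}
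=\E\ip{m_1m_1^\top+V_1-I}{m_2m_2^\top+V_2-I}\\
&\ge\E\big[\ip{m_1}{m_2}^2-\|m_1\|^2-\|m_2\|^2+\ip{V_1-I}{V_2-I}\big].
\end{align*}
For $s,t\ge0$ we have $(s^2-1)(t^2-1)\ge-3\{(s-1)^2+(t-1)^2\}$. Indeed, it suffices to consider $s=1-x$ and $t=1+y$ with $x,y\ge0$. Then $1-s^2\le\min(2x,1)$, so $(1-s^2)(2y+y^2)\le4xy+y^2\le3(x^2+y^2)$.

Expand $V_1,V_2$ in their eigenbases. The squared inner products between the two bases form a doubly stochastic matrix, and hence
\[
\ip{V_1-I}{V_2-I}\ge-3\big\{\|V_1^{1/2}-I\|_F^2+\|V_2^{1/2}-I\|_F^2\big\}.
\]
Finally,
\[
\|m_i\|^2+\|V_i^{1/2}-I\|_F^2\le\mathsf W_2^2\big(\mathrm{law}(\zeta_i\mid\Pi),\mathrm{law}(\zeta_i)\big).
\]
This is Gelbrich's bound. It follows by comparing means and standard deviations, under any coupling, along each eigenvector of $V_i$. Combining the displays bounds $\E\ip{m_1}{m_2}^2$ as claimed.
\end{proof}

\begin{lemma}\label{lem:wishart}
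If $Z$ is a $d\times n$ standard Gaussian matrix, then
\[
w(ZZ^\top-nI;\Pi)\le C(n+d)\{\mathsf I(Z;\Pi)+1\},
\]
where $\mathsf I$ denotes mutual information.
\end{lemma}

\begin{proof}
Apply (F1) conditionally on $\Pi$. This gives a standard Gaussian $Z'$, independent of $\Pi$, with $\E\|Z-Z'\|_F^2\le2\,\mathsf I(Z;\Pi)$. We have
\[
\|ZZ^\top-Z'Z'^\top\|_F\le(\|Z\|_2+\|Z'\|_2)\|Z-Z'\|_F .
\]
Bound each operator norm by $L=3\sqrt{n+d}$ plus its excess over $L$. By (F3), $\E(\|Z\|_2-L)_+^4\le Ce^{-(n+d)}$. Also $\E\|Z-Z'\|_F^4\le C(nd)^2$. By Cauchy--Schwarz, the excesses contribute at most a constant to the mean square of the display.
\end{proof}

We now prove the proposition. Take $\|\cM\|_2=1$. The vector $\xi_i$ has covariance $2I$ on $\Sym_d$. The terms $\ip{\xi_i}{\cM\xi_j}$, $i<j$, are therefore centered and uncorrelated, with variance at most $4d^2$. This settles the case $f=1$, so assume $f<1$.

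For a power of two $n$, cut the sample into consecutive blocks of length $n$, the last one possibly shorter. Call two blocks \emph{siblings} if their union is a block of the partition for $2n$. Let $n_0$ be the largest power of two not exceeding $RS/d$. Then
\[
\sum_{i<j}\ip{\xi_i}{\cM\xi_j}=U_0+\sum_{n_0\le n<N}U_n ,
\]
where $n$ runs over powers of two. Here $U_0$ collects the pairs within a block for $n_0$, and $U_n$ collects the pairs split between siblings for $n$. By the preceding paragraph, $\E U_0^2\le CNn_0d^2\le CNdRS$.

Fix $n$, and let $\Pi$ list the states at all block boundaries in all passes. The decision is a function of $\Pi$. The event $\{\Pi=\pi\}$ occurs exactly when every block, in every pass, maps the entering state prescribed by $\pi$ to the prescribed exit state. It is thus a product of events for the individual blocks, and the blocks are conditionally independent given $\Pi$.

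Let $Z_\beta$ be the data in a block $\beta$, and $n_\beta$ its length. The conditional law of $Z_\beta$ depends on $\Pi$ only through the $2R$ states at the boundary of $\beta$. Hence $\mathsf I(Z_\beta;\Pi)\le2RS\log2$. Put $\Xi_\beta=\sum_{i\in\beta}\xi_i$. The vector $\Xi_\beta/\sqrt{2n_\beta}$ has identity covariance, so Lemmas~\ref{lem:two} and~\ref{lem:wishart} give, for siblings $\beta,\beta'$,
\[
\E\big(\E[\ip{\Xi_\beta}{\cM\Xi_{\beta'}}\mid\Pi]\big)^2
\le Cn_\beta n_{\beta'}\Big(\frac{n_\beta+d}{n_\beta}+\frac{n_{\beta'}+d}{n_{\beta'}}\Big)RS
\le Cn(n+d)RS .
\]
These conditional expectations are uncorrelated across sibling pairs. Indeed, by conditional independence, the product of two of them is the conditional expectation of a product of two independent centered variables. There are at most $N/n$ sibling pairs, so
\[
|\E\varphi U_n|\le\|\E[U_n\mid\Pi]\|_{L^2}\le C\sqrt{N(n+d)RS}.
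\]

At most $C\log(e/f)$ levels satisfy $n_0\le n<\min(N,d)$. Each of them, like $U_0$, contributes at most $C\sqrt{NdRS}\le CNd\sqrt f$. Further levels exist only if $d<N$. They have $n\ge d$, and their contributions sum geometrically to at most $CN\sqrt{RS}=CNd\sqrt f$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

Take $\lambda_0\le2^{-12}$. On the support of the prior,
\begin{equation}\label{eq:support}
\|A\|_F\le4p,\qquad\|B\|_F\le4q,\qquad\|D\|_2=\varepsilon\|A\|_2\|B\|_2\le16\sqrt{\lambda/N}\le1/4 .
\end{equation}
The cutoff $\chi$ is log-concave and $1$-Lipschitz, so (F2) applies to $\pi_p$ with $a=1$. A standard Gaussian element of $\Sym_p$ is the symmetric part of a standard Gaussian matrix. By (F3), it satisfies $\chi=1$ with probability at least $1-e^{-p/2}$. Put $g=2\nabla\chi/\chi$. Gaussian integration by parts gives, for polynomial maps $F:\Sym_p\to\Sym_p$ and $A\sim\pi_p$,
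\begin{equation}\label{eq:stein}
\E\ip A{F(A)}=\E\operatorname{div}F(A)+\E\ip{g(A)}{F(A)},\qquad\E\|g(A)\|_F^2\le8e^{-p/2}.
\end{equation}

Let $L_H(x)$ be the density of $\mathcal N(0,I+H)$ with respect to $\mathcal N(0,I)$. Define
\[
h_s(x)=\frac{L_{sD}(x)-1}s\quad(s=1,2),\qquad h_0(x)=\tfrac12\ip D{xx^\top-I}.
\]
Primes refer to an independent copy $(A',B')$. Let $k_s=\E_I[h_s(x)h_s'(x)]$. Gaussian integration gives
\[
k_s=\frac{\det(I-s^2DD')^{-1/2}-1}{s^2}\quad(s=1,2),\qquad k_0=\tfrac12\ip D{D'}.
\]

\begin{lemma}\label{lem:overlap}
There is a random variable $Q\ge1$, with $\E e^{cQ}\le C$ for absolute constants $c,C$, such that for $s\in\{0,1,2\}$, $t\in[0,1]$ and $0\le m\le N$,
\[
|1+t^2k_s|^m\le e^{C\lambda Q},\qquad
|(1+t^2k_s)^m-(1+t^2k_0)^m|\le\frac{C\lambda^2}NQ^2e^{C\lambda Q}.
\]
Moreover, each moment of $\ip B{B'}/q$ is bounded uniformly in $q$.
\end{lemma}

\begin{proof}
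Put $\bar A=A/(4\sqrt p)$ and $\bar B=B/(4\sqrt q)$, which are contractions. Let
\[
u_j=\tr\{(\bar A\bar A')^j\},\qquad v_j=\tr\{(\bar B\bar B')^j\}.
\]
We claim that $\|u_j\|_{L^m}\le Cj^2\sqrt m$ for all $j,m\ge1$. The same proof applies to $v_j$, and the case of $v_1$ is the last assertion of the lemma.

On the support, the trace of a word of length $l$ in $\bar A,\bar A'$ is $Cl$-Lipschitz in $(A,A')$. By (F2), it remains to bound $\E u_j$. Let $M_i=\bar A'(\bar A\bar A')^i$, a symmetric contraction. Its trace is odd in $(A,A')$, so (F2) gives $\E|\tr M_i|\le C(i+1)$. If $E$ runs over an orthonormal basis of $\Sym_p$ and $M,M'$ are symmetric, then
\[
\sum_E\tr(EMEM')=\tfrac12\{\tr M\tr M'+\tr(MM')\}.
\]
Applying \eqref{eq:stein} to $u_j=\ip A{M_{j-1}}/(4\sqrt p)$ therefore yields
\[
\E u_j=\frac1{32p}\sum_{i=0}^{j-2}\E\{\tr M_i\tr M_{j-2-i}+\tr(M_iM_{j-2-i})\}+\frac{\E\ip{g(A)}{M_{j-1}}}{4\sqrt p}.
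\]
A contraction has trace at most $p$ in absolute value and Frobenius norm at most $\sqrt p$. Thus $|\E u_j|\le Cj^2$, proving the claim.

Set $Q=1+\sum_{j\ge1}2^{-j}|u_jv_j|$. Then $\|Q\|_{L^m}\le Cm$, which gives the exponential moment. With $\eta=256\lambda/N\le1/16$,
\[
-\tfrac12\log\det(I-s^2DD')=\sum_{j\ge1}\frac{(s^2\eta)^j}{2j}u_jv_j .
\]
The first term is $s^2k_0$. In absolute value, the series is at most $s^2\eta Q$, and its terms with $j\ge2$ sum to at most $s^4\eta^2Q$. Hence
\[
1+|k_s|\le e^{4\eta Q},\qquad|k_s-k_0|\le C\eta^2Q^2e^{4\eta Q}.
\]
Both bounds now follow from $N\eta=256\lambda$ and $|x^m-y^m|\le m|x-y|\max(|x|,|y|)^{m-1}$.
\end{proof}

\begin{lemma}\label{lem:exp}
If $z_1,\dots,z_n$ are independent standard Gaussian vectors in $\R^d$, then $\|\sum_i(z_iz_i^\top-I)\|_\sep\le Cp\sqrt n$ with probability at least $1-e^{-2p}$.
\end{lemma}

\begin{proof}
Write $Z_i$ for the $p\times q$ form of $z_i$, and $\otimes$ for the Kronecker product. The norm in question is $\|\sum_i(Z_i\otimes Z_i-\E Z_i\otimes Z_i)\|_2$. Let $Z_i'$ be independent copies. By rotation invariance, $Z_i\otimes Z_i-Z_i'\otimes Z_i'$ has the law of $Z_i\otimes Z_i'+Z_i'\otimes Z_i$. By Jensen's inequality, the $2p$-th moment of the norm is then at most $4^p\,\E\tr\{(GG^\top)^p\}$, where $G=\sum_iZ_i\otimes Z_i'$. Expanding,
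\[
\E\tr\{(GG^\top)^p\}=\sum_{\mathbf i\in\{1,\dots,n\}^{2p}}a(\mathbf i)^2,\qquad
a(\mathbf i)=\E\tr(Z_{i_1}Z_{i_2}^\top\cdots Z_{i_{2p-1}}Z_{i_{2p}}^\top).
\]
Wick's formula shows that $0\le a(\mathbf i)\le a_*=\E\tr\{(Z_1Z_1^\top)^p\}$, and (F3) gives $a_*\le(Cp)^p$. Since $\sum_iZ_i$ has the law of $\sqrt nZ_1$, we have $\sum_{\mathbf i}a(\mathbf i)=n^pa_*$. The moment is thus at most $(Cp\sqrt n)^{2p}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:post}
Let $(A,B)\sim\pi_p\times\pi_q$. Given $(A,B)$, let $x_1,\dots,x_n$ be i.i.d.\ $\mathcal N(0,I+2D)$, where $0\le n\le N$. If $\lambda_0$ is small enough, then
\[
\E\sup_{F\in\Sym_q,\ \|F\|_F=1}\E\big[\ip FB^2\mid x_1,\dots,x_n\big]\le C .
\]
\end{lemma}

\begin{proof}
Denote the covariance that generated the data by $\Sigma_0$, and put $V=\sum_ix_ix_i^\top$. At a point $(A,B)$ of the support, write $\Sigma=I+2\varepsilon A\ot B$. The log-likelihood is $l=-\frac12\{n\log\det\Sigma+\tr(\Sigma^{-1}V)\}$. Along a line with unit direction $(\dot A,\dot B)$,
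\[
\dot\Sigma=2\varepsilon(\dot A\ot B+A\ot\dot B),\qquad\ddot\Sigma=4\varepsilon\,\dot A\ot\dot B,
\]
and
\[
\ddot l=\tfrac12\ip{\ddot\Sigma}{\Sigma^{-1}(V-n\Sigma)\Sigma^{-1}}
+\tfrac n2\tr\{(\Sigma^{-1}\dot\Sigma)^2\}
-\tr(\Sigma^{-1}\dot\Sigma\Sigma^{-1}\dot\Sigma\Sigma^{-1}V).
\]
The last trace is nonnegative. By \eqref{eq:support} and (A1), the middle term is at most $Cn\varepsilon^2p^2\le C\lambda$.

For the first term, note that multiplying by $A_1\ot B_1$ on either side increases $\|\cdot\|_\sep$ by a factor of at most $\|A_1\|_2\|B_1\|_2$. Expanding in power series and using \eqref{eq:support}, we obtain $\|MHM\|_\sep\le4\|H\|_\sep$ for $M=\Sigma^{-1}$ and for $M=\Sigma_0^{1/2}$. Also $\|\Sigma-\Sigma_0\|_\sep\le64\varepsilon d$. With $z_i=\Sigma_0^{-1/2}x_i$, it follows that
\[
\ddot l\le C\varepsilon\Big\|\sum_i(z_iz_i^\top-I)\Big\|_\sep+C\lambda
\]
uniformly over points and directions.

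On the event of Lemma~\ref{lem:exp}, the right side is at most $C\sqrt\lambda\le1/2$. There (F2) applies to the posterior with $a=1/2$. The posterior is invariant under $(A,B)\mapsto(-A,-B)$, so it is centered, and the supremum is at most $2$. On the complement, which has probability at most $e^{-2p}$, the supremum is at most $16q^2$.
\end{proof}

We now prove the proposition. Norms $\|\cdot\|_{L^2}$ are taken under $\E_I$, while $\E$ averages over the prior. For $H\in\Sym_d$, $s\in\{0,1,2\}$ and $t\in[0,1]$, define
\[
F_{s,t}(H)=\prod_{i=1}^N\big(1+th_s(x_i)+\tfrac12\ip H{\xi_i}\big).
\]
Under $\E_I$, the function $h_s-h_0$ is orthogonal to constants and to all $\ip H{xx^\top-I}$. Hence, for $s'\in\{0,s\}$,
\begin{equation}\label{eq:gen}
\E_I[F_{s,t}(H)F'_{s',t}(H')]
=\big(1+t^2k_{s'}+\tfrac t2\ip H{D'}+\tfrac t2\ip D{H'}+\tfrac12\ip H{H'}\big)^N .
\end{equation}
The likelihood ratio of the mixture is $L=\E F_{1,1}(0)$, and we must bound $\E_I[\varphi(L-1)]$. We take $\lambda_0$ small enough that the exponential factors from Lemma~\ref{lem:overlap} have bounded fourth moments.

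\medskip\noindent\emph{Step 1: linearization.}
Put $\widetilde L_t=\E F_{0,t}(0)$, so that $\widetilde L_0=1$. By \eqref{eq:gen} and Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:err1}
\|L-\widetilde L_1\|_{L^2}^2=\E\{(1+k_1)^N-(1+k_0)^N\}\le C\lambda^2/N .
\end{equation}

\noindent\emph{Step 2: integration by parts in $A$.}
We have
\[
\frac{d\widetilde L_t}{dt}=\E\sum_i\frac\varepsilon2\ip{A\ot B}{\xi_i}\prod_{l\ne i}(1+th_0(x_l)).
\]
By \eqref{eq:stein}, this equals $G_{0,t}+J_t$. Here, with $E$ running over an orthonormal basis of $\Sym_p$,
\begin{align*}
G_{s,t}&=t\,\E\sum_E\partial_z^2F_{s,t}(z\varepsilon E\ot B)\big|_{z=0}\\
&=\frac{t\varepsilon^2}4\sum_{i\ne j}\E\sum_E\ip{E\ot B}{\xi_i}\ip{E\ot B}{\xi_j}\prod_{l\ne i,j}(1+th_s(x_l)),\\
J_t&=\E\,\partial_zF_{0,t}(z\varepsilon\,g(A)\ot B)\big|_{z=0}.
\end{align*}

Put $y=\ip B{B'}/q$ and $\varrho=\varepsilon^2\ip B{B'}/2$, so that $N\varrho=\lambda y/(2p)$. Let $w_s=1+t^2k_s$ and $(N)_j=N(N-1)\cdots(N-j+1)$, omitting terms with $j>N$. Differentiating \eqref{eq:gen} gives
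\[
\|J_t\|_{L^2}^2=\E\big[N\varrho\ip{g(A)}{g(A')}w_0^{N-1}
+(N)_2t^2\varrho^2\ip{g(A)}{A'}\ip A{g(A')}w_0^{N-2}\big].
\]
The integrand is at most $C\lambda(1+y^2)\|g(A)\|_F\|g(A')\|_Fe^{C\lambda Q}$. By Cauchy--Schwarz and \eqref{eq:stein},
\begin{equation}\label{eq:err2}
\|J_t\|_{L^2}^2\le C\lambda e^{-p/2}\le C\lambda/d .
\end{equation}

\noindent\emph{Step 3: return to a positive likelihood.}
Differentiate \eqref{eq:gen} twice in each argument and sum over both bases. This gives
\begin{align*}
\|G_{s,t}\|_{L^2}^2=t^2\,\E\big[&(N)_2\,p(p+1)\varrho^2w_s^{N-2}+4(N)_3t^2\varrho^3\ip A{A'}w_s^{N-3}\\
&+(N)_4t^4\varrho^4\|A\|_F^2\|A'\|_F^2w_s^{N-4}\big],
\end{align*}
and also $\E_I[G_{2,t}G_{0,t}]=\|G_{0,t}\|_{L^2}^2$. The coefficients of the powers of $w_s$ do not depend on $s$. By \eqref{eq:support}, they are at most $C\lambda^2(1+y^4)$ in absolute value. Lemma~\ref{lem:overlap} therefore yields
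\begin{equation}\label{eq:err3}
\|G_{2,t}-G_{0,t}\|_{L^2}^2=\|G_{2,t}\|_{L^2}^2-\|G_{0,t}\|_{L^2}^2\le C\lambda^4/N .
\end{equation}

\noindent\emph{Step 4: conditioning on a random subsample.}
Observe that $1+th_2=(1-t/2)+(t/2)L_{2D}$. Let $\mathcal U$ be a random subset of $\{1,\dots,N\}$ that contains each index independently with probability $t/2$. Then
\[
\prod_{l\ne i,j}(1+th_2(x_l))=(1-t/2)^{-2}\,\E_{\mathcal U}\Big[\mathbf 1\{i,j\notin\mathcal U\}\prod_{l\in\mathcal U}L_{2D}(x_l)\Big].
\]
Consequently,
\[
G_{2,t}=\frac{t\varepsilon^2}{4(1-t/2)^2}\,\E_{\mathcal U}\Big[\Lambda_{\mathcal U}\sum_{\substack{i\ne j\\ i,j\notin\mathcal U}}\ip{\xi_i}{\cM_{\mathcal U}\xi_j}\Big].
\]
Here $\Lambda_{\mathcal U}=\E\prod_{l\in\mathcal U}L_{2D}(x_l)$ is the marginal likelihood ratio of $x_{\mathcal U}$ in the model of Lemma~\ref{lem:post}. The operator $\cM_{\mathcal U}$ is the posterior expectation, in that model,
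\[
\ip H{\cM_{\mathcal U}H'}=\E\Big[\sum_E\ip H{E\ot B}\ip{H'}{E\ot B}\,\Big|\,x_{\mathcal U}\Big].
\]
Write $\ip H{E\ot B}=\ip{H_E}B$ with $H_E\in\Sym_q$. Bessel's inequality gives $\sum_E\|H_E\|_F^2\le\|H\|_F^2$. So $\|\cM_{\mathcal U}\|_2$ is at most the supremum in Lemma~\ref{lem:post}, and $\E_I[\Lambda_{\mathcal U}\|\cM_{\mathcal U}\|_2]\le C$ for every $\mathcal U$.

Fix $\mathcal U$ and $x_{\mathcal U}$. Then $\cM_{\mathcal U}$ is fixed. Moreover, $\varphi$ is an $(R,S)$-test on the other observations, because the updates at the fixed observations can be merged into neighboring updates. Proposition~\ref{prop:quad} gives
\begin{equation}\label{eq:mainterm}
|\E_I[\varphi G_{2,t}]|\le C\varepsilon^2Nd\,\psi=C\lambda\psi .
\end{equation}

Finally,
\[
L-1=(L-\widetilde L_1)+\int_0^1\{G_{2,t}+(G_{0,t}-G_{2,t})+J_t\}\,dt .
\]
By \eqref{eq:err1}--\eqref{eq:mainterm}, $|\E_I[\varphi(L-1)]|\le C\lambda\psi+C\sqrt{\lambda/\min(N,d)}$. Since $RS\ge d$, we have $\psi\ge\sqrt f\ge\min(N,d)^{-1/2}$. \qed

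\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\rho=\min\{r,1/\psi\}$ and $m=\max\{1,\lfloor\rho/2\rfloor\}$. Since $\min(N,d)^{-1/2}\le\psi\le2$,
\[
\rho/4\le m\le r-1,\qquad m\le\sqrt{\min(N,d)},\qquad m\psi\le2 .
\]
Let $D_j=\varepsilon A_j\ot B_j$, $j\le m$, be independent copies of \eqref{eq:D}. Define
\[
\Sigma^{(j)}=I+\tfrac12(D_1+\dots+D_j),\qquad\Sigma=\Sigma^{(m)}.
\]
By \eqref{eq:support}, $\sum_j\|D_j\|_2\le16\sqrt\lambda\le1/4$. Together with $m+1\le r$, this proves part 1.

For part 3, fix $j$ and $D_1,\dots,D_{j-1}$. Include in $\omega$ independent vectors $x_i'\sim\mathcal N(0,I+D_1+\dots+D_{j-1})$. Applying $\varphi$ to the vectors $(x_i+x_i')/\sqrt2$ is again an $(R,S)$-test. These vectors have covariance $\Sigma^{(j-1)}$ if $x_i\sim\mathcal N(0,I)$, and $\Sigma^{(j)}$ if $x_i\sim\mathcal N(0,I+D_j)$. Proposition~\ref{prop:one} gives
\[
|\E\,\E_{\Sigma^{(j)}}\varphi-\E\,\E_{\Sigma^{(j-1)}}\varphi|\le C\sqrt\lambda\,\psi .
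\]
Sum over $j$ and use $m\psi\le2$.

For part 2 we may assume that $q$ is large, by increasing $C$. Write
\[
\cT_\Sigma=U\operatorname{diag}(\sqrt d,\varepsilon d/2,\dots,\varepsilon d/2)V^\top,
\]
where $U$ has columns $I_p/\sqrt p,A_1/p,\dots,A_m/p$ and $V$ has columns $I_q/\sqrt q,B_1/q,\dots,B_m/q$. At a cost of $Cme^{-q/2}$ in total variation, take the $A_j$ and $B_j$ to be standard Gaussian.

We have $m\le\sqrt\gamma\,q$ and $\dim\Sym_p\ge p^2/2$. By (F3), two statements hold outside an event of probability $Ce^{-cq}$. The last $m$ columns of $U$ have smallest singular value at least $0.6$. The vector of their inner products with the first column, which is $\mathcal N(0,p^{-2}I_m)$, has norm at most $0.1$. Hence $U^\top U\succeq I/4$, and likewise $V^\top V\succeq I/4$.

As $\varepsilon d\le\sqrt d$, the operator $\cT_\Sigma$ then has $m+1$ singular values of size at least $\varepsilon d/8$. A separable matrix has separable rank one. The Eckart--Young theorem gives $d\,\delta^2(\Sigma)\ge m\varepsilon^2d^2/64$, that is, $N\delta^2(\Sigma)\ge\lambda m/64\ge\lambda\rho/256$. \qed

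\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\delta(\Sigma)\le\kappa$, we may assume that $N$ exceeds any given constant. For smaller $N$, the power statement is vacuous when $C$ is large, and we never reject.

We always run the inner product test. If $N\ge K_1\log^2d$, with $K_1$ a large constant, we also run the growth test and reject when either test does. If $N<K_1\log^2d$, then $1+\sqrt{\log(Nd)/b}\le1+\sqrt N\le C\log d$, so the inner product test alone suffices. We show that each test can be given arbitrarily small constant error probabilities.

\medskip\noindent\emph{Finite precision.}
Round every stored number, after every update, to a grid of mesh $C^{-1}(Nd)^{-C}$. We store a symmetric rounding of $\widehat B^{-1/2}$ and from now on define $\widehat B$ through it. The vector $v_0$ is rounded toward zero.

By Markov's inequality, $\max_i\|X_i\|_F^2\le10\kappa Nd/\alpha$ with probability at least $1-\alpha/10$. The test stops and accepts if this bound fails. Otherwise all stored numbers are polynomially bounded in $Nd$ and take $O(\log(Nd))$ bits each. The state then fits in $S$ bits, if $C_1$ and then $C_0$ are large.

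We may thus analyze the procedure with rounding but without stopping, at a cost of $\alpha/10$. A sufficiently fine mesh ensures the following.
\begin{itemize}
\item The rounding error in $\widehat B$ is at most $1/N$ in Frobenius norm, and the spectrum of $\widehat B$ lies in $[1/(2\kappa),2\kappa]$.
\item The error $e_t$ made in computing $v_t$ from the stored $v_{t-1}$ satisfies $\|e_t\|\le1/(Kd)$.
\item When the bound on the observations holds, the error in $T$ is at most $1/N$.
\end{itemize}

\begin{lemma}\label{lem:pilot}
Given $\widehat B$, the $W_i$ are i.i.d. Let $D$ now denote their conditional mean, and put $\vartheta=\|D\|_F^2/d$.
\begin{enumerate}
\item We have $\vartheta\le C$, and $\var(\ip H{W_i}\mid\widehat B)\le C\{\|H\|_F^2+\ip HD^2\}$ for all $H\in\R^{d\times d}$.
\item If $\Sigma$ is separable, then $\E\vartheta\le C/N$.
\item We have $\vartheta\ge c\,\delta^2(\Sigma)$ and $\srank(D)\le\srank(\Sigma)$.
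\end{enumerate}
\end{lemma}

\begin{proof}
The conditional covariance of $y_i$ is $\overline\Sigma=(I\ot\widehat B^{-1/2})\Sigma(I\ot\widehat B^{-1/2})$. It has bounded operator norm, and $D=\cP\overline\Sigma$. Part 1 follows from (A3), because $\ip H{W_i}=y_i^\top(\cP H)y_i$ and $\ip{\cP H}{\overline\Sigma}=\ip HD$.

For part 2, let $B_0=\E X_1^\top X_1/p$, whose spectrum lies in $[\kappa^{-1},\kappa]$. Apply (A3) to $x_1^\top(I\ot E)x_1/p$ and sum over an orthonormal basis of $\Sym_q$. This gives
\[
\E\|X_1^\top X_1/p-B_0\|_F^2\le C(q^2/p+\|B_0\|_F^2)\le Cq .
\]
Clipping is the projection onto a convex set containing $B_0$, so $\E\|\widehat B-B_0\|_F^2\le Cq/N$. A separable $\Sigma$ equals $\Sigma_1\ot B_0$ with $\tr\Sigma_1=p$ and $\|\Sigma_1\|_2\le\kappa^2$. Therefore
\[
\|D\|_F\le\|\overline\Sigma-\Sigma_1\ot I\|_F\le C\sqrt p\,\|\widehat B-B_0\|_F,
\]
which proves part 2.

For part 3, $\overline\Sigma-D=A\ot I$ with $A=\E[Y_iY_i^\top\mid\widehat B]/q\succ0$. Undoing the whitening gives $\|\Sigma-A\ot\widehat B\|_F\le2\kappa\|D\|_F$. Finally, whitening preserves the separable rank, and $\cT_DB=\cT_{\overline\Sigma}B^\circ$.
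\end{proof}

The remaining moment calculations are conditional on $\widehat B$.

\medskip\noindent\emph{The growth test.}
Put $\sigma=\|D\|_\sep$, so that $\sigma^2\le d\vartheta\le Cd$. Let $\nu_t=(\cS_{\overline W_t}-\cS_D)v_{t-1}$, which is centered given the past. For $v=(A,B)$ and a unit vector $u=(A',B')$,
\[
\ip u{\cS_Hv}=\ip H{A'\ot B+A\ot B'},\qquad\|A'\ot B+A\ot B'\|_F\le\|v\|.
\]
Lemma~\ref{lem:pilot} gives the first bound below, and summing it over a basis gives the second:
\begin{equation}\label{eq:noise}
\E[\ip u{\nu_t}^2\mid\text{past}]\le\frac C{n_1}\{\|v_{t-1}\|^2+\ip u{\cS_Dv_{t-1}}^2\},\qquad
\E[\|\nu_t\|^2\mid\text{past}]\le\frac{Cd}{n_1}\|v_{t-1}\|^2 .
\end{equation}

Under separability, Markov's inequality gives $\sigma^2\le Cd/N$ outside an event of any prescribed small probability. When this bound holds, set $v_t=0$ after rejection and use \eqref{eq:noise} to get
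\[
\E\|v_t\|^2\le\frac CK\,\E\|v_{t-1}\|^2+\frac2{(Kd)^2}.
\]
For large $K$, the rejection probability is at most $\sum_{t=1}^J\E\|v_t\|^2\le C/K$.

Now suppose that $\beta=\sigma/\tau\ge K\ge2$. Let $u$ be a unit eigenvector of $\cS_D$ with eigenvalue $\sigma$, and put $a_t=\beta^{-t}\ip u{v_t}$. Outside an event of any prescribed small probability, $|a_0|\ge c/\sqrt d$. Condition on such a $v_0$. We have
\[
a_t-a_{t-1}=\beta^{-t}\tau^{-1}\ip u{\nu_t}+\beta^{-t}\ip u{e_t}.
\]
Stop at the first time at which the test rejects, $|a_t|>2|a_0|$, or $t=J$. By \eqref{eq:noise}, the martingale part of the stopped process has variance at most
\[
\sum_{t=1}^J\Big(\frac{C\beta^{-2t}}{Kd}+\frac{Ca_0^2}{n_1}\Big)\le Ca_0^2\Big(\frac1K+\frac1{K_1}\Big).
\]
The rounding terms total at most $1/(Kd)\le|a_0|/4$. So, with probability arbitrarily close to one for large $K$ and $K_1$, the stopped value lies within $|a_0|/2$ of $a_0$.

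On this event the second reason for stopping is excluded. If the test had not rejected by time $J$, we would have
\[
1\ge\|v_J\|\ge\beta^J|a_0|/2\ge cK2^J/\sqrt d>1,
\]
a contradiction. By Lemma~\ref{lem:pilot}, $\sigma^2\ge cd\,\delta^2(\Sigma)/\srank(\Sigma)$. Thus $\beta\ge K$ holds whenever $N\delta^2(\Sigma)\ge C\srank(\Sigma)\log d$.

\medskip\noindent\emph{The inner product test.}
Condition also on $\Omega$. Put $\vartheta_\Omega=\ip{D\Omega}D/d$, $G'=\overline W'-D$ and $G''=\overline W''-D$. Then
\[
d(T-\vartheta_\Omega)=\ip{G'+G''}{D\Omega}+\ip{G'\Omega}{G''}.
\]
Let $\Gamma$ be the covariance operator of $W_i$, and let $\mathcal R$ be the operator $H\mapsto H\Omega$. The last term has variance $\tr(\Gamma\mathcal R\Gamma\mathcal R)/(an)$. By Lemma~\ref{lem:pilot}, $\Gamma\preceq C(I+D\ip D\cdot)$, and hence
\[
\tr(\Gamma\mathcal R\Gamma\mathcal R)\le C\{d\|\Omega\|_F^2+\|D\Omega\|_F^2+d^2\vartheta_\Omega^2\}.
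\]
Bounding the linear term by the same lemma and using $a\le n$, we get
\[
\E[(T-\vartheta_\Omega)^2\mid\Omega]\le C\Big\{\frac{\|\Omega\|_F^2}{dan}+\frac{\|D\Omega\|_F^2}{ad^2}+\frac{\vartheta_\Omega^2}a\Big\}.
\]

If $N\le d$, then $\Omega=I$ and $\vartheta_\Omega=\vartheta$. If $N>d$, then
\[
\E\Omega^2=\{1+(d-1)/\ell\}I,\qquad\E\vartheta_\Omega=\vartheta,\qquad\var\vartheta_\Omega\le\frac{2\|D^2\|_F^2}{\ell d^2}\le\frac{2\vartheta^2}\ell .
\]
In both cases,
\[
\E(T-\vartheta)^2\le C(v^2+v\vartheta+\vartheta^2/\ell),\qquad
\frac1n\le v\le\frac CN\bigg(1+\sqrt{\frac{\log(Nd)}b}\bigg).
\]
In particular the rounding error in $T$ is at most $v$.

Under separability, $P(\vartheta>\sqrt Kv)\le C/\sqrt K$ by Lemma~\ref{lem:pilot}. When $\vartheta\le\sqrt Kv$, Chebyshev's inequality gives $P(T>(K-1)v)\le C/K$. If instead $\vartheta\ge4Kv$, then
\[
P(T\le(K+1)v)\le P(|T-\vartheta|\ge\vartheta/2)\le C(1/K+1/\ell).
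\]
This is small when $K$, $C_0$ and $N$ are large. Since $\vartheta\ge c\,\delta^2(\Sigma)$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

The upper bound is Theorem~\ref{thm:upper} with $\alpha=1/10$ and $\mu=2$. For the lower bound, suppose a test meets both error requirements at a radius with $N\Delta^2\le c\lambda\min\{r,1/\psi\}$, where $c$ is the constant of Theorem~\ref{thm:lower}. Parts 1 and 2 of that theorem give
\[
\E\,\E_\Sigma\varphi-\E_I\varphi\ge0.9(1-Ce^{-cq})-0.1 .
\]
This contradicts part 3 when $d_0$ is large and $\lambda$ is a small constant.

For part 1 of the corollary, take an integer $r_K>\max(2,K/c)$, with $c$ from Theorem~\ref{thm:main}. The lower bound then forces $\psi\ge c/K$. Since $\sqrt f\log(e/f)\to0$ as $f\to0$, we get $b\ge f\ge c_K$. The converse statement and part 2 follow by substitution into Theorem~\ref{thm:main}. \qed

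\end{document}
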